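# How Good is the Goemans-Williamson Algorithm on Graphs of Bounded Treewidth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Karloff showed that the Goemans-Williamson MAX CUT algorithm has performance ratio exactly $\alpha\approx0.87857$, whichever valid linear constraints are added to its semidefinite program. We prove that this remains true on nonnegatively weighted graphs whose treewidth is at most an absolute constant. When all valid constraints are added, we find the exact threshold. The ratio is $\alpha$ at treewidth 4, and it is $\frac7{6\pi}\arccos(-\frac57)\approx0.87879$ at treewidths 2 and 3 and on planar graphs. With no added constraints the ratio at treewidth 2 is an explicit constant near $0.9207$, so valid constraints can make the algorithm strictly worse. As in Karloff's theorem, these ratios refer to the worst optimal solution of the program.

## 1 Introduction

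Let $W$ be the weight of the cut that the algorithm of Goemans and Williamson [GW] obtains by rounding an optimal solution of its semidefinite program, and let $OPT$ be the weight of a maximum cut. The *performance ratio on a class of graphs* is

$$\inf\frac{E[W]}{OPT}.$$

The infimum is over the graphs in the class, over nonnegative edge weights with $OPT>0$, and over optimal solutions of the program. (Section 1.1 recalls the algorithm.)

On the class of all graphs this ratio is at least $\alpha=\min_{0<\theta\le\pi}R(\theta)$, where $R(\theta)=\frac{2\theta}{\pi(1-\cos\theta)}$. Karloff [Karloff] proved that it equals $\alpha$. His bad solutions are averages of maximum cuts, so they survive the addition of any valid linear constraints.

Alon and Sudakov [AS] and Alon, Sudakov and Zwick [ASZ] extended his result to other relative sizes of the maximum cut. Feige and Schechtman [FS] gave optimal solutions for which even the best hyperplane is bad. Karloff's eigenvalue conjecture was proved in [BCIM], and Tate and Gupta [TG] used this to list small bad instances. Beating $\alpha$ is hard under the Unique Games Conjecture [KKMO], and a recent preprint [OpenAI] gives NP-hardness.

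The tight examples in these papers come from Johnson graphs, Hamming graphs and discretized spheres. To our knowledge, no tight family was known that has bounded treewidth or excludes a fixed minor. Hardness results say nothing about planar graphs or graphs of bounded treewidth, where MAX CUT is solvable in polynomial time. Does the algorithm do better on such graphs?

We will prove that on weighted graphs of bounded treewidth it does not. There is an absolute constant $k$ such that, for every family of valid constraints, the ratio on graphs of treewidth at most $k$ is exactly $\alpha$ (Corollary 4). One sequence of graphs serves for all families. We do not estimate $k$, but in the two extreme cases we obtain small explicit bounds:

| Class | No added constraints | All valid constraints |
|---|---|---|
| treewidth at most 2 | $\gamma\approx0.9207$ | $\beta\approx0.87879$ |
| treewidth at most 3; planar; no $K_5$ minor | not determined | $\beta$ |
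| treewidth at most $k$, $4\le k\le8$ | not determined | $\alpha$ |
| treewidth at most $k$, $k\ge9$ | $\alpha$ | $\alpha$ |

The constants $\beta$ and $\gamma$ are given exactly in Theorems 10 and 12. The examples of treewidth 4 are unweighted, and they become planar when one vertex is deleted. For the program without added constraints we also construct weighted graphs of treewidth at most 15 whose optimal solution is unique and for which every hyperplane is bad (Theorem 7).

These results concern rounding, and should not be confused with results on the integrality ratio, which was studied for planar and $K_5$-minor-free graphs in [DP1, LV]. On such graphs the triangle inequalities make the value of the program exact [BM], yet rounding can still lose the factor $\beta$.

### 1.1 A Summary of the Algorithm and Its Certificates

Program (SD) maximizes $\sum_{i<j}w_{ij}(1-y_{ij})/2$ over the Gram matrices $Y=(v_i\cdot v_j)$ of unit vectors. The algorithm splits the optimal vectors with a random hyperplane through the origin. Two vectors at angle $\theta$ are separated with probability $\theta/\pi$.

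The derivative $R'(\theta)$ has the sign of $\tan(\theta/2)-\theta$. Hence $R$ decreases up to the root $\theta^*\approx133.5635^\circ$ of this expression and increases afterward. We put

$$q=\frac{1+\cos\theta^*}2\approx0.15542.$$

A linear constraint on $Y$ is *valid* if $xx^T$ satisfies it for every sign vector $x$. For example, for any signs $\epsilon_i$, the sum $\sum_{i<j}\epsilon_i\epsilon_jy_{ij}$ is at least $-1$ over three vertices and at least $-2$ over five. These are the *triangle* and *pentagonal* inequalities. The guarantee $E[W]\ge\alpha\cdot OPT$ holds whichever valid constraints are added.

A *random cut* is a random sign vector $X$. Its matrix $E[XX^T]$ satisfies every valid constraint. Multiplying by an independent uniform sign, we may assume that $X$ and $-X$ have the same law. Suppose that two random cuts have just two vertices $s,t$ in common and agree on $E[X_sX_t]$. Then they can be *glued*: sample $(X_s,X_t)$, and complete the two cuts independently.

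**Lemma 1.** Let $S$ be positive semidefinite with $S_{ij}=w_{ij}$ for $i\ne j$. If some feasible $Y$ has $SY=0$, then the optimal solutions of (SD) are exactly the feasible $Y$ with $SY=0$. Every weighted graph has such a *certificate* $S$.

**Proof.** The objective equals a constant minus $\frac14\operatorname{tr}(SY)$. This trace is nonnegative, and it vanishes exactly when $SY=0$. Existence is strong duality for (SD) [GW]. ■

## 2 Bad Graphs of Bounded Treewidth

Fix an angle $\theta\in(\pi/2,\pi)$ and let $c=-\cos\theta$. A *stress* for a random cut $X$ is a positive semidefinite matrix $S$ such that $SX=0$ always. Its off-diagonal entries may be negative. The *weight* of a pair $ij$ of distinct vertices is $|S_{ij}|$. The pair is *bad* if $S_{ij}<0$ or $E[X_iX_j]\ne-c$.

Our graphs are assembled from pieces of bounded size. Each piece cancels one bad pair and creates new bad pairs of at most half its weight.

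**Lemma 2.** There is an $N=N(c)$ with the following property. For every $\rho\in[-1,1]$ and $\sigma\in\{-1,1\}$, there are a random cut $X$ on at most $N$ vertices, a rational stress $S$ for $X$, and two vertices $s,t$, such that $E[X_sX_t]=\rho$, $S_{st}=\sigma$, and the bad pairs other than $st$ have total weight at most $1/2$.

The proof is postponed to the end of this section.

**Theorem 3.** For every $\theta\in(\pi/2,\pi)$ there is a $k$ such that the following holds for all $\epsilon>0$. Some graph of treewidth at most $k$, with nonnegative rational weights not all zero, has an optimal solution of (SD) that is a convex combination of maximum cuts and puts all but an $\epsilon$ fraction of the weight on edges of angle exactly $\theta$.

**Proof.** Start with the piece given by Lemma 2 for $\rho=-c$ and $\sigma=1$. Its pair $st$ has weight 1 and is not bad.

In one round, do the following for every current bad pair $ij$ with $S_{ij}\ne0$. Take a fresh piece with $\rho=E[X_iX_j]$ and $\sigma=-\operatorname{sign}S_{ij}$. Identify its vertices $s,t$ with $i,j$, glue the random cuts, and add $|S_{ij}|$ times its stress to $S$. The sum is a stress, its entry at $ij$ is zero, and no other old off-diagonal entry changes. After $r$ rounds the bad weight is at most $2^{-r-1}$.

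It remains to remove the negative entries. If $S_{ij}<0$, create vertices $i',j'$ with $X_{i'}=-X_i$ and $X_{j'}=-X_j$, and add $|S_{ij}|$ times the all-ones matrix on $\{i,j,i',j'\}$. We again have a stress, and its bad weight is at most $5\cdot2^{-r-1}$.

Use the off-diagonal entries of $S$ as edge weights. The vertex sets of the pieces, together with these four-element sets, are the bags of a tree decomposition. Its width is less than $\max(N,4)$, whatever $r$ is. By Lemma 1, $E[XX^T]$ is optimal and every outcome of $X$ is a maximum cut. The total weight is at least 1, so it suffices to take $r$ large. ■

**Corollary 4.** There is an absolute constant $k$ such that, whichever family of valid constraints is added to (SD), the performance ratio on graphs of treewidth at most $k$ is exactly $\alpha$.

**Proof.** Take $\theta=\theta^*$ and scale the total weight to 1. The solution of Theorem 3 satisfies the added constraints, so it stays optimal. Its value is $OPT\ge1/2$, and $E[W]\le\alpha\cdot OPT+\epsilon$. ■

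At $\theta=\theta^*$ the weights in Theorem 3 cannot be dropped, since bounded treewidth implies bounded average degree.

**Proposition 5.** For every $D$ there is an $\eta>0$ with the following property. Let $G$ be a simple unweighted graph with no isolated vertices and average degree at most $D$. If an optimal solution of (SD) is a convex combination of cuts, then rounding it gives $E[W]\ge(\alpha+\eta)OPT$.

**Proof.** Write the solution as $E[XX^T]$ and let $S$ be a certificate. Then $SX=0$ always, so $\sum_{j\sim i}X_iX_j=-S_{ii}$. Thus the number of uncut edges at $i$ is a fixed integer. It equals $\sum_{j\sim i}u_{ij}$, where $u_{ij}=(1+y_{ij})/2$. It is at most half the degree, because $X$ is a maximum cut.

The number $q$ is irrational. Otherwise both $\theta^*=\tan(\theta^*/2)$ and $e^{i\theta^*}$ would be algebraic, contrary to Lindemann's theorem. Hence every vertex of degree at most $2D$ has an edge whose $u_{ij}$ is at distance at least some $\eta'(D)>0$ from $\{q,1\}$. At least half the vertices have such degrees.

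An edge of angle $\theta$ contributes $\theta/\pi-\alpha(1-\cos\theta)/2$ to $E[W]-\alpha\cdot OPT$. This contribution is continuous and nonnegative, and it vanishes only when $u_{ij}\in\{q,1\}$. Since $OPT\le D|V|/2$, the claim follows. ■

If the added constraints include the triangle and pentagonal inequalities, optimality for (SD) itself is no longer needed, and much simpler graphs will do.

**Theorem 6.** Add to (SD) any family of valid constraints containing the triangle and pentagonal inequalities. For every $\epsilon>0$ there is a simple unweighted graph of treewidth at most 4, planar after the deletion of one vertex, that has an optimal solution with $E[W]\le(\alpha+\epsilon)OPT$.

**Proof.** Maximizing the objective on a graph $H$ is the same as minimizing $U_H(Y)=\sum_{e\in H}(1+y_e)/2$. Let $H$ have terminals $s,t$. Call $H$ an *odd gadget of level $T$* if, for some constant $C$:

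1. $U_H(Y)\ge C+(1+y_{st})/2$ for every $Y$ satisfying the triangle and pentagonal inequalities;
2. equality holds for a random cut that has $(1+y_{st})/2=T$ and leaves each edge uncut with probability $q$.

Define *even* gadgets in the same way, with $(1-y_{st})/2$ in place of $(1+y_{st})/2$. In both cases $T$ is the probability of an event determined by $X_sX_t$.

When two gadgets are joined in series, their parities add. So do their levels, provided that the sum is at most 1. Property 1 follows from a triangle inequality. For property 2, give the three terminals a law in which the two events are disjoint, and glue. In particular, a path with $\ell\le3$ edges is a gadget of level $\ell q$.

On $\{1,\dots,5\}$, call the six pairs between $\{1,2\}$ and $\{3,4,5\}$ even and the other four pairs odd. Put $p_e=(1-y_e)/2$ on even pairs and $p_e=(1+y_e)/2$ on odd pairs. A pentagonal inequality says that $\sum_ep_e\ge4$.

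Conversely, suppose that $\sum_ep_e=4$ and that the sum $p(\Delta)$ is at least 1 on every triangle $\Delta$. Then $p$ comes from a random cut. Choose $\Delta$ with probability $(p(\Delta)-1)/2$, separate it from the other two vertices, and then flip the signs of 1 and 2. These probabilities sum to $(12-10)/2=1$. Before the flip, $e$ is uncut when $\Delta$ contains $e$ or is disjoint from it. This has probability $((4+2p_e)-4)/2=p_e$.

Now let $H$ be an odd gadget of level $T\in I=[1-4q,1-2q]$. We use only that $1/7\le q\le3/19$. Place $H$ on the pair 35, with $s=3$. Place three-edge paths on 12 and 45, and two-edge paths on the six even pairs. Let $p_e$ be the levels of these nine gadgets, and put $p_{34}=4-T-18q$. The triangle sums are

$$7q,\qquad T+4q,\qquad 4-T-14q,\qquad 4-15q,$$

and all are at least 1. We therefore have an even gadget with terminals 3 and 4, of level $T+18q-3$.

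Append a path with one or three edges at terminal 4. The result is an odd gadget of level $T+19q-3$ or $T+21q-3$. The first level is at most $T$, the second is at least $T$, and they differ by the length of $I$. So one of them lies in $I$.

A three-edge path has level $3q\in I$, so the construction can be repeated indefinitely. Finally, join the terminals by a two-edge path. A triangle inequality gives $U\ge C+1$ for the whole graph. Equality holds for a random cut leaving each new edge uncut with probability $(1-T)/2$. That random cut is therefore optimal, and all its edges but two have angle $\theta^*$. Thus $E[W]/OPT\to\alpha$.

The graph is a subgraph of copies of $K_5$ and cycles pasted along edges, so its treewidth is at most 4. After the common terminal $s$ is deleted, every block is an edge or a subdivision of $K_4$. ■

We next turn to (SD) with no added constraints.

**Theorem 7.** For (SD) without added constraints, the performance ratio on graphs of treewidth at most 9 is $\alpha$. Moreover, for every $\epsilon>0$ there is a weighted graph of treewidth at most 15 for which (SD) has a unique optimal matrix, and every hyperplane through the origin cuts weight at most $(\alpha+\epsilon)OPT$.

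**Proof.** Let $\phi=\pi-\theta^*\approx46.4365^\circ$ and $c=\cos\phi\approx0.689158$. A *$\delta$-drawing* of a graph assigns unit vectors to its vertices so that every edge has angle at least $\theta^*+\delta$. Fix a small $\delta>0$. We first find a graph of treewidth at most 4 that has a 0-drawing but no $\delta$-drawing.

A graph $H$ with terminals $s,t$ has *type* $(T,d)$, where $d\ge0$, if the angle between the terminals equals $T$ in some 0-drawing and is at most $T-d$ in every $\delta$-drawing. A two-edge path has type $(2\phi,0)$. If $2T\le\pi$, two copies of $H$ in series have type $(2T,2d)$; we call this *doubling*.

For $j\in\{2,3\}$, *operation $j$* takes new terminals $s,t$ and makes both adjacent to new vertices $a_1,\dots,a_j$. It then joins each pair of the $a_i$ by a copy of $H$ followed by an edge. Put

$$r_j(T)=\frac{1-(j-1)\cos(T+\phi)}j,\qquad D_j(T)=2\arccos\frac c{\sqrt{r_j(T)}}.$$

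We use these for $T_j<T<\pi-\phi$, where $r_j(T_j)=c^2$. Numerically, $T_2\approx40.7^\circ$ and $T_3\approx55.8^\circ$. We have

$$D_j'=\frac{r_j'}{r_j}\cot\frac{D_j}2.$$

Both factors are positive and decreasing on this range, so $D_j$ is increasing and concave. We claim that operation $j$ produces type $(D_j(T),\,D_j'(T)(d+\delta))$.

For the 0-drawing, place the $a_i$ at mutual angle $\pi-\phi-T$, and draw each connection with its three junction points on a great circle. The mean $z$ of the $a_i$ has $\|z\|^2=r=r_j(T)$. Put $v_s,v_t=-cz/r\pm\sqrt{1-c^2/r}\,u$, where $u$ is a unit vector orthogonal to the $a_i$. These two vectors are at angle $\theta^*$ from each $a_i$ and at angle $D_j(T)$ from each other.

In a $\delta$-drawing, the $a_i$ are at mutual angle at least $\pi-\phi-T'$, where $T'=T-d-\delta$. Hence $\|z\|^2\le r_j(T')$. Also $z\cdot(v_s+v_t)/2\le-c$. By Cauchy-Schwarz, $T'\ge T_j$ and the terminal angle is at most $D_j(T')$. Concavity proves the claim.

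Direct evaluation gives

$$\begin{aligned}
D_2(60^\circ)&\approx61.3^\circ,&D_3(82.5^\circ)&\approx74.8^\circ,&D_3(2\phi)&\approx82.4^\circ,\\
D_2'(60^\circ)&\approx1.26,&D_3'(82.5^\circ)&\approx0.90,&D_3'(75^\circ)&\approx1.27.
\end{aligned}$$

Applying operation 3 twice to a two-edge path gives $0<T\le75^\circ$. The following rules keep $T$ in this range.

- If $60^\circ<T\le75^\circ$, apply operation 3.
- If $41^\circ<T\le60^\circ$, apply operation 2.
- If $T\le41^\circ$, double. If the result exceeds $75^\circ$, also apply operation 3.

No rule decreases $d$, and every rule that uses an operation increases it by at least $\delta/2$. Doubling alone cannot go on forever. So eventually $d>T$, and the graph $H$ has no $\delta$-drawing. It is a subgraph of cycles and cliques of size at most 5 pasted along edges, so its treewidth is at most 4.

Let $\Theta$ be the largest possible value of the smallest edge angle of $H$. Then $\theta^*\le\Theta<\theta^*+\delta$. By the minimax theorem, $H$ has a nonzero weighting with an optimal solution in which every edge of positive weight has angle $\Theta$. Let $S$ be a certificate for this weighting.

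Replace every vertex by two twins. Let $G$ be the graph weighted by the off-diagonal entries of $S\otimes\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. Its treewidth is at most 9. By Lemma 1, giving both twins their old vector is optimal, and so is the cut that separates every pair of twins. Rounding the former gives $E[W]=R(\Theta)\cdot OPT$. Letting $\delta\to0$ proves the first assertion.

For the second, rebuild the vectors of $H$ in $\mathbf R^5$, one bag at a time, preserving the inner products within each bag. They remain optimal. Take many disjoint copies of $G$, and rotate their vectors by independent uniformly random orthogonal maps.

For a given edge and hyperplane, the set of rotations for which the edge is cut is a Boolean combination of two halfspaces in $\mathbf R^{25}$. These sets have finite VC dimension, so their empirical frequencies converge uniformly [VC]. We can therefore choose the rotations so that every hyperplane cuts at most $R(\Theta)+\delta$ times the maximum cut. We can also require that the matrices $v_av_a^T$ span all symmetric $5\times5$ matrices, since this holds almost surely.

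Add six vertices whose vectors $f_0,\dots,f_5$ form a regular simplex. For each old vertex $a$, write $-v_a=\sum_l\lambda_{al}f_l$ with $\lambda_{al}\ge0$. Add to the certificate a small positive multiple of the matrix of the quadratic form

$$\Big(\sum_lx_l\Big)^2+\sum_a\Big(x_a+\sum_l\lambda_{al}x_l\Big)^2.$$

The new weights are nonnegative and arbitrarily small, and the treewidth is at most 15.

By Lemma 1, our vectors are still optimal, and any optimal vectors satisfy the same linear relations. They are thus the images of ours under a linear map $A$. Unit length gives $v_a^T(A^TA-I)v_a=0$ for all $a$. Hence $A^TA=I$, and the optimal matrix is unique. ■

We now return to Lemma 2. The plan is to build a model on a weighted path, replace its inner vertices by families of sets as in Karloff's graphs, and repair the rounding errors.

Fix $\kappa$ with $c<\kappa<\sqrt c$. The law of a pair of random signs is determined by their two means and the mean of their product. Call it *tame* if all four outcomes have positive probability and the correlation coefficient lies in $(-\kappa,0)$. Tameness is an open condition.

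Let $\tau$ be a random sign with mean $\rho$. In a weighted graph with loops, put $d_i=\sum_jw_{ij}$, counting a loop once.

**Claim 8.** There is a path from $s$ to $t$, with loops at two inner vertices, that carries positive weights $w_{ij}$ and numbers $m_i=m_i(\tau)$ and $e_{ij}=e_{ij}(\tau)$ with these properties.

(a) $m_s=1$ and $m_t=\tau$. On the two end edges, $e_{ij}=m_im_j$. On all other edges and loops, the means $m_i,m_j$ and the product mean $e_{ij}$ define a tame law.

(b) At each inner vertex, $\sum_jw_{ij}m_j=-cd_im_i$ and $\sum_jw_{ij}e_{ij}=-cd_i$.

(c) $E_\tau[e_{ij}]=-c$ on every edge and loop.

(d) The matrix $M=(w_{ij}+cd_i\delta_{ij})$ on the inner vertices is positive definite, and the off-diagonal corner entry of $M^{-1}$ has sign $\sigma$.

The path depends only on $c$ and $\sigma$, and all the numbers are continuous in $\rho$.

**Proof.** Choose $K\ge2$ so large that product mean $-c$ and means of absolute value at most $2c^K$ always give a tame law. An *arm* of length $K$ has vertices $0,1,\dots,K$, weight $\lambda^i$ on the edge $\{i,i+1\}$, and a loop of weight $\ell$ at $K$. Set

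$$m_0=1,\quad m_1=-c,\quad m_{i+1}=-cm_i-\frac{cm_i+m_{i-1}}\lambda,\qquad\ell=\frac{\lambda^{K-1}}{1+c}\Big(-\frac{m_{K-1}}{m_K}-c\Big),$$

and set all $e_{ij}=-c$. Then (b) holds at $1,\dots,K$.

As $\lambda\to\infty$, we have $m_i\to(-c)^i$. In the limiting law on $\{i,i+1\}$, for $i\ge1$, the second sign is the first times an independent sign of mean $-c$. This law has full support and correlation coefficient in $[-c,0)$. So we can fix $\lambda$ such that the $m_i$ alternate in sign, $|m_K|<2c^K$, $\ell>0$, and all these laws are tame.

For a symmetric matrix $A$ and a positive vector $z$, we have the identity

$$f^TAf=\sum_i\frac{(Az)_i}{z_i}f_i^2-\sum_{i<j}A_{ij}z_iz_j\Big(\frac{f_i}{z_i}-\frac{f_j}{z_j}\Big)^2.\tag{1}$$

Conjugate the arm's matrix $M$ by the signs of the $m_i$. The result has negative entries on the edges and maps $(|m_1|,\dots,|m_K|)$ to $(1,0,\dots,0)$. By (1), it is positive definite.

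Take one arm of length $K$ starting at $s$. Take another of length $K$ or $K+1$ starting at $t$, and multiply its means by $\tau$. Join their looped ends by a bridge of weight $\nu$ with product mean $-c$. At $\nu=0$, conditions (a)–(c) hold and $M$ is positive definite.

Now vary $\nu$ and the two loop weights $\ell,\ell'$, and define the inner means by the first equation in (b). We need (c) on the two end edges. At $\nu=0$ these two equations are independent of $\rho$, and each involves only its own arm. On the first arm $m_1=-(M^{-1})_{11}$, so

$$\frac{\partial m_1}{\partial\ell}=(1+c)\big((M^{-1})_{1K}\big)^2.$$

This is nonzero. Indeed, the corner entry of the inverse of an $h\times h$ tridiagonal matrix is $(-1)^{h-1}$ times the product of the superdiagonal entries, divided by the determinant. The same holds on the second arm. By the implicit function theorem and the compactness of $[-1,1]$, for all small $\nu>0$ we can solve for $\ell,\ell'$, continuously in $\rho$.

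Define $e_{ij}$ on the end edges by (a), and keep the value $-c$ on the bridge. Along each arm, solve the second equation in (b) successively for the remaining edges and then for the loop. Averaging these equations over $\tau$ gives (c) by induction.

As $\nu\to0$, all quantities tend to their original values, uniformly in $\rho$. So tameness and positive definiteness persist for a fixed small $\nu>0$. By the formula for the corner entry, the length of the second arm can be chosen to give the sign in (d). ■

A *slice* is the set of vectors in $\{-1,1\}^n$ with a prescribed number $a$ of ones. We use the following standard facts (see [Filmus]). The functions on a slice form an orthogonal sum of pairwise nonisomorphic irreducible $S_n$-modules $\mathcal E_j$, for $0\le j\le\min(a,n-a)$. The isomorphism type of $\mathcal E_j$ does not depend on $a$. The module $\mathcal E_j$ is spanned by the permuted copies of

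$$\chi_j(x)=\prod_{l=1}^j\frac{x_{2l-1}-x_{2l}}2.$$

Let $\xi_\omega$ denote the coordinate $x_\omega$, normalized to have mean 0 and variance 1 on its slice. These functions span $\mathcal E_1$, and $E[\xi_\omega\xi_{\omega'}]=-1/(n-1)$ for $\omega\ne\omega'$.

**Claim 9.** Let $(x,x')$ be uniform among the pairs from two given slices that have a prescribed number of ones in common. Suppose that the law of $(x_1,x'_1)$ lies in a fixed compact set of tame laws, and let $r$ be its correlation coefficient. Then the operator $Pf(x)=E[f(x')\mid x]$ maps $\mathcal E_j$ into $\mathcal E_j$ and $\xi_\omega$ to $r\xi_\omega$. As $n\to\infty$, its norm on $\mathcal E_j$ is at most $\kappa^2+o(1)$, uniformly in the law and in $j\ge2$.

**Proof.** The operator commutes with permutations, which gives the first assertion. (It vanishes on $\mathcal E_j$ if the target slice has no such module.) The second holds because $E[x'_\omega\mid x]$ depends only on $x_\omega$.

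The squared norm of $P$ on $\mathcal E_j$ is the eigenvalue of $PP^*$ there. Fix $x$ with $\chi_j(x)=1$, sample $x'$ given $x$, and sample $x''$ from the first slice given $x'$. The eigenvalue is $E[\chi_j(x'')]$.

Fix $J$. As $n\to\infty$, the first $2J$ coordinates evolve, up to $o(1)$ in total variation, as independent copies of a two-state chain. This chain has second eigenvalue $r^2$, and its transition probabilities are bounded away from zero.

For $2\le j\le J$, the eigenvalue is thus $r^{2j}+o(1)\le\kappa^4+o(1)$. For $j>J$, it is at most the probability that $x''_{2l-1}\ne x''_{2l}$ for all $l\le J$. This is at most $(1-p)^J+o(1)$ for a constant $p>0$. Choose $J$ with $(1-p)^J\le\kappa^4$. ■

**Proof of Lemma 2.** Take the model of Claim 8. All implied constants below depend only on $c$, by continuity in $\rho$.

*Two small matrices.* Let $C$ be the matrix of weights between $\{s,t\}$ and the inner vertices, and let

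$$B=\begin{pmatrix}CM^{-1}C^T&C\\C^T&M\end{pmatrix}.$$

This matrix is positive semidefinite. By (b), $Bm(\tau)=0$ for both values of $\tau$. By (d), $B_{st}$ has sign $\sigma$, and by compactness it is bounded away from zero.

For inner vertices let $z_i=\sqrt{1-m_i^2}$, and let $r_{ij}=(e_{ij}-m_im_j)/(z_iz_j)$ on edges and loops. Let $M_\tau=(w_{ij}r_{ij}+cd_i\delta_{ij})$. By (a) and (b),

$$z_i(M_\tau z)_i=\sum_jw_{ij}(e_{ij}-m_im_j)+cd_i(1-m_i^2)=0.$$

The off-diagonal entries of $M_\tau$ are nonpositive, so (1) shows that $M_\tau$ is positive semidefinite.

*The random cut.* Let $n$ be large. For the inner vertices, and for the edges and loops among them, consider the numbers

$$\frac{n(1+m_i)}2,\qquad\frac{n(1+m_i+m_j+e_{ij})}4.$$

Round each such number $x$ to $\lfloor x+U\rfloor$, using a single uniform $U\in[0,1)$ independent of $\tau$. The sign $\tau$ and the list of rounded values have $O(1)$ joint outcomes, which we call *groups*. Write $a_i^g$ and $b_{ij}^g$ for the rounded values in group $g$.

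Let $\Omega$ be the probability space obtained by dividing each group into $n$ equally likely points. For each inner $i$, create a set $V_i$ of vertices, one for each function $x:\Omega\to\{-1,1\}$ that has exactly $a_i^g$ ones in every group $g$. The function is the vertex's random sign. Add $s$ and $t$, with signs $1$ and $\tau$. This defines a random cut $X$ with $E[X_sX_t]=\rho$.

The rounding is unbiased, and product means are affine in the counts. Hence (c) gives $E[xx']=-c$ in two cases:

- $x\in V_i$ and $x'\in V_j$ have exactly $b_{ij}^g$ common ones in every group;
- $x$ is a terminal and $x'\in V_j$, where $j$ is its neighbor on the path.

*The matrix.* For each edge or loop $ij$ among the inner vertices, define a distribution $\pi_{ij}$ on $V_i\times V_j$. With probability $1-n^{-1/3}$, choose a uniform pair with intersection sizes $b_{ij}^g$. With probability $n^{-1/3}$, first shift each size by $\pm\lfloor\sqrt n\rfloor$, and then choose a uniform pair with the shifted sizes.

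Bias the signs of the shifts so that, in each group, the correlation coefficient of a coordinate under $\pi_{ij}$ is exactly $r_{ij}(\tau)$. This is possible for large $n$. The coefficient is affine in the intersection size, the required mean shift is $O(1)$, and $n^{-1/3}\sqrt n\to\infty$.

Let $S$ be the matrix of the quadratic form

$$\begin{aligned}Q(f)={}&\sum_{i,j\text{ inner}}w_{ij}E_{\pi_{ij}}[f(x)f(x')]+c\sum_{i\text{ inner}}d_iE_{V_i}[f^2]\\&+2\sum_{u\in\{s,t\}}\ \sum_{j\text{ inner}}w_{uj}f(u)E_{V_j}[f]+\sum_{u,u'\in\{s,t\}}B_{uu'}f(u)f(u').\end{aligned}$$

Here the first sum is over ordered pairs, and $\pi_{ji}$ is $\pi_{ij}$ reversed. The absolute values of the entries of $S$ sum to $O(1)$. We have $S_{st}=B_{st}$, and all other off-diagonal entries are nonnegative. Bad pairs other than $st$ receive weight only from the shifted choices, so their total weight is $O(n^{-1/3})$.

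Each $V_i$ is a product of slices. Split the functions on it into the constants, the spaces $\mathcal E_1$ of the individual groups, and the orthogonal complement of these. Count the values at $s$ and $t$ with the constants. By Claim 9, $Q$ has no cross terms between these parts.

- On the constants, $Q$ is given by $B$.
- On the spaces $\mathcal E_1$ of one group, $Q$ is given by the tensor product of $M_\tau$ with the Gram matrix of the $\xi_\omega$.
- Every component of the complement has a factor $\mathcal E_j$ with $j\ge2$, or has two factors $\mathcal E_1$. So each conditional expectation operator has norm at most $\kappa^2+o(1)$ there, and $Q(f)\ge(c-\kappa^2-o(1))\sum_id_iE_{V_i}[f^2]$.

Since $\kappa^2<c$, the matrix $S$ is positive semidefinite for large $n$.

For $\omega\in\Omega$, define $\hat X(\omega)$ to agree with $X(\omega)$ at $s$ and $t$, and to equal $m_i+z_i\xi_\omega(x)$ at $x\in V_i$. Since $Bm=0$ and $M_\tau z=0$, we have $S\hat X(\omega)=0$. Rounding changed each mean by $O(1/n)$. So every coordinate of $\hat X(\omega)-X(\omega)$ has absolute value at most some $\delta=O(1/n)$.

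*The repair.* Add one new vertex for every function $\Omega\to\{-1,1\}$, and let $Z$ be the vector of their signs. Any function from $\Omega$ to $[-1,1]$ is a convex combination of sign functions. Hence $\hat X=X+\delta\Lambda Z$ for a fixed row-stochastic matrix $\Lambda$.

With $L=(I\ \ \delta\Lambda)$, the matrix $L^TSL$ is a stress for the random cut $(X,Z)$. It agrees with $S$ on the old vertices, and its new entries have total absolute value $O(1/n)$.

Fix $n$, depending only on $c$, so that the bad weight outside $st$ is at most $|B_{st}|/4$. The number of vertices is then bounded in terms of $c$. Rational matrices are dense among the positive semidefinite matrices that annihilate a given set of integer vectors. So we may pass to a nearby rational stress, and divide by the absolute value of its $st$ entry. ■

## 3 Exact Ratios for Planar and Series-Parallel Graphs

We now show that the graphs of Theorem 6 can be neither planar nor of treewidth 3. We use the following known theorem, a special case of [Guenin]. If $G$ has no $K_5$ minor and $w\ge0$, then the least weight left uncut by a cut equals

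$$\min\Big\{\sum_ew_eu_e:\ u\ge0,\ \sum_{e\in C}u_e\ge1\text{ for every odd cycle }C\Big\}.\tag{2}$$

If $u$ is optimal in (2), linear programming duality gives

$$w_e=r_e+\sum_{C\ni e}\lambda_C\tag{3}$$

with $r,\lambda\ge0$. Here $r_e>0$ implies $u_e=0$, and $\lambda_C>0$ implies $\sum_{e\in C}u_e=1$.

**Theorem 10.** Add to (SD) any family of valid constraints containing the triangle inequalities. On every class of $K_5$-minor-free graphs that contains the 7-cycle, the performance ratio is exactly

$$\beta=\frac7{6\pi}\arccos\Big(-\frac57\Big)\approx0.87879.$$

**Proof.** On the 7-cycle, the triangle inequalities bound the objective by 6. So the average of the seven maximum cuts is optimal. It has $y_e=-5/7$ on every edge, which gives ratio $\beta$.

Conversely, let $Y$ be optimal for a graph with no $K_5$ minor, and put $u_e=(1+y_e)/2$. The triangle inequalities make $u$ feasible for (2). It is optimal there, because $Y$ is at least as good as every cut. By (3),

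$$OPT=\sum_er_e+\sum_C\lambda_C(|C|-1).$$

A random hyperplane leaves $e$ uncut with probability $\psi(u_e)$, where $\psi(u)=\frac2\pi\arcsin\sqrt u$. In particular, it cuts the edges with $r_e>0$ almost surely.

We claim that $\sum_{e\in C}\psi(u_e)\le l\psi(1/l)$ whenever $|C|=l$ and $\sum_{e\in C}u_e=1$. The function $\psi$ is concave on $[0,1/2]$, so this is Jensen's inequality if all $u_e\le1/2$.

Otherwise one value is $1-x$ with $x<1/2$. Since $\psi(1-x)=1-\psi(x)$, the sum is at most

$$1-\psi(x)+(l-1)\,\psi\Big(\frac x{l-1}\Big).$$

By concavity this increases with $x$ on $[0,1/2]$, and the value $x=1/2$ belongs to the first case. The claim follows.

Thus the expected number of cut edges on $C$ is at least $l(1-\psi(1/l))=(l-1)R(\theta_l)$, where $\cos\theta_l=2/l-1$. Since $\theta_5<\theta^*<\theta_7$, the minimum of $R(\theta_l)$ over odd $l$ occurs at 5 or 7. Finally, $R(\theta_5)\approx0.88104$ and $R(\theta_7)=\beta$. ■

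Graphs of treewidth at most 3 have no $K_5$ minor, and graphs of treewidth at most 4 have no $K_6$ minor. On a forest every optimal solution puts angle $\pi$ on all edges of positive weight. So Theorems 6 and 10 give the following.

**Corollary 11.** Add to (SD) any family of valid constraints containing the triangle and pentagonal inequalities. The performance ratio on graphs of treewidth at most $k$ is 1 for $k=1$, $\beta$ for $k=2,3$, and $\alpha$ for $k\ge4$. The same values hold for graphs with no $K_{k+2}$ minor.

Without added constraints, the algorithm is considerably better at treewidth 2. Let

$$F(\phi)=\phi\Big(1-\frac{\sin\phi}{\sin4\phi}\Big),\qquad a=\max_{0<\phi<\pi/4}F(\phi),\qquad\gamma=1-\frac a\pi\approx0.9207.$$

The function $F(\phi)=\phi-\frac14\phi\sec\phi\sec2\phi$ is concave, since the subtracted term has nonnegative Taylor coefficients. Its values at $0.43$, $0.44$ and $0.45$ are approximately $0.24873$, $0.24918$ and $0.24901$. Hence its maximizer $\phi_0$ lies in $(0.43,0.45)$, and $0.249<a<0.25$.

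**Theorem 12.** For (SD) without added constraints, the performance ratio on graphs of treewidth at most 2 is exactly $\gamma$.

**Proof.** For the upper bound, take the 5-cycle on $0,\dots,4$. Give the edge $\{0,4\}$ weight $1/\sin4\phi_0$ and the other edges weight $1/\sin\phi_0$. Let $u_i$ be the plane unit vector with argument $i\phi_0$, and let $v_i=(-1)^iu_i$.

To see that this is optimal, let $p,p',p''$ be unit vectors, and let $x,y>0$ with $x+y<\pi$. Expanding $\|p\sin y-p'\sin(x+y)+p''\sin x\|^2\ge0$ shows that

$$\frac{p\cdot p'}{\sin x}+\frac{p'\cdot p''}{\sin y}-\frac{p\cdot p''}{\sin(x+y)}$$

is largest for coplanar vectors at successive angles $x$ and $y$. Sum these expressions over the triples $(u_0,u_i,u_{i+1})$ for $i=1,2,3$, with $x=i\phi_0$ and $y=\phi_0$. The sum is twice the objective, up to an additive constant. So $v$ is optimal. Now $OPT\ge4/\sin\phi_0$, while

$$E[W]=\frac{4(1-\phi_0/\pi)}{\sin\phi_0}+\frac{4\phi_0/\pi}{\sin4\phi_0}=\frac{4\gamma}{\sin\phi_0}.$$

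For the lower bound, let $v$ be optimal for a graph $G$ of treewidth at most 2, and let $S$ be a certificate. Cholesky elimination along a tree decomposition writes $S$ as a sum of matrices $zz^T$, where each $z$ has at most three nonzero entries. Each $z$ satisfies $\sum_iz_iv_i=0$. So the vectors on its support are either all parallel or pairwise nonparallel.

Grouping the terms accordingly gives certificates for two subgraphs. The first, $G_0$, has the edges of angle 0 or $\pi$. The second, $G_1$, has the rest. Thus $v$ is optimal for each, and $OPT(G)\le OPT(G_0)+OPT(G_1)$. Rounding loses nothing on $G_0$. We may therefore assume that every edge has angle $\theta_e\in(0,\pi)$.

Laurent [Laurent] proved that, on a graph with no $K_4$ minor, the vectors $(\theta_e/\pi)$ realizable by unit vectors are exactly the convex combinations of incidence vectors of cuts. Our vector $\theta/\pi$ therefore maximizes $\sum_ew_e(1-\cos\pi t_e)$ over this convex set. By the first-order condition, it also maximizes the linear function with coefficients $w_e\sin\theta_e$.

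Put $\phi_e=\pi-\theta_e$. Then $u=\phi/\pi$ is optimal in (2) for the weights $w_e\sin\phi_e$. All $u_e$ are positive. So by (3), $w$ is a nonnegative combination of odd cycles $C$, each carrying the weights $1/\sin\phi_e$ and satisfying $\sum_{e\in C}\phi_e=\pi$. Since $OPT$ is subadditive and $E[W]$ is linear in the weights, it suffices to treat one such cycle.

The edge with the largest $\phi_e$ is a lightest edge, and a maximum cut takes all the others. Let their values be $\phi_1,\dots,\phi_j\le\pi/2$, where $j$ is even, and let $x<\pi$ be their sum. With $g(\phi)=(a-\phi)/\sin\phi$ and $h(x)=x/\sin x$, we have

$$\pi\big(E[W]-\gamma\cdot OPT\big)=h(x)+\sum_{i=1}^jg(\phi_i).$$

The next claim finishes the proof. ■

**Claim 13.** If $j\ge2$ is even, $\phi_1,\dots,\phi_j\in(0,\pi/2]$, and $x=\sum_i\phi_i<\pi$, then $h(x)+\sum_ig(\phi_i)\ge0$.

**Proof.** The sign of $g''(\phi)$ is that of

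$$a-\phi+\frac{\sin2\phi}{1+\cos^2\phi}.$$

This expression is positive at $\phi=2/3$. Its derivative is $-(1-y)(5-y)/(3+y)^2\le0$, where $y=\cos2\phi$. So $g$ is convex up to some point beyond $2/3$, and concave from there to $\pi/2$.

For $0.249<a<0.25$, the tangent to $g$ at $2/3$ takes a value below $-1.36$ at $\pi/2$, whereas $g(\pi/2)>-1.33$. Tangents at earlier points take smaller values at $\pi/2$. Hence every tangent at a point of $(0,2/3]$ lies below $g$ on all of $(0,\pi/2]$.

Suppose that $j=2$. The tangent at $2/3$ gives $g(\phi)\ge-0.17-0.761\phi$. The function $h$ is convex, and its tangent at $1.39$ gives $h(x)\ge0.358+0.758x$. The sum is therefore at least $0.018-0.003x>0$.

Suppose that $j\ge4$, and let $A+B\phi$ be the tangent to $g$ at $\phi_0$. The function

$$4g(\phi)+h(4\phi)=\frac{4(a-F(\phi))}{\sin\phi}$$

and its derivative both vanish at $\phi_0$. So the tangent to $h$ at $x_0=4\phi_0$ is $-4A-Bx$. Its intercept is $x_0^2\cos x_0/\sin^2x_0$, which is negative because $\pi/2<x_0<\pi$. Thus $A>0$, and

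$$h(x)+\sum_ig(\phi_i)\ge(-4A-Bx)+(jA+Bx)=(j-4)A\ge0.\qquad■$$

We have not determined the ratio of the unmodified algorithm on planar graphs, nor the least treewidth at which the triangle inequalities alone give ratio $\alpha$. On the first question we offer a conjecture.

**Conjecture 14.** For (SD) without added constraints, the performance ratio on planar graphs is strictly greater than $\alpha$.

## 4 Acknowledgments

Several ideas here are borrowed. Averaging maximum cuts to survive every valid constraint, and using sets with prescribed intersections, come from [Karloff], where the general statement on constraints is credited to joint work with Feige. Splitting a vertex into twins goes back to Delorme and Poljak [DP2]. Reducing planar instances to odd cycles follows the work on integrality ratios in [DP1, LV]. Adding positive semidefinite stresses so that an edge cancels is a standard device in rigidity theory [Connelly].

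## References

[AS] N. Alon and B. Sudakov, "Bipartite Subgraphs and the Smallest Eigenvalue," *Combinatorics, Probability and Computing* 9 (2000), 1-12.

[ASZ] N. Alon, B. Sudakov, and U. Zwick, "Constructing Worst Case Instances for Semidefinite Programming Based Approximation Algorithms," *SIAM Journal on Discrete Mathematics* 15 (2001), 58-72.

[BCIM] A. E. Brouwer, S. M. Cioabă, F. Ihringer, and M. McGinnis, "The Smallest Eigenvalues of Hamming Graphs, Johnson Graphs and Other Distance-Regular Graphs with Classical Parameters," *Journal of Combinatorial Theory B* 133 (2018), 88-121.

[BM] F. Barahona and A. R. Mahjoub, "On the Cut Polytope," *Mathematical Programming* 36 (1986), 157-173.

[Connelly] R. Connelly, "Rigidity and Energy," *Inventiones Mathematicae* 66 (1982), 11-33.

[DP1] C. Delorme and S. Poljak, "Laplacian Eigenvalues and the Maximum Cut Problem," *Mathematical Programming* 62 (1993), 557-574.

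[DP2] C. Delorme and S. Poljak, "Combinatorial Properties and the Complexity of a Max-Cut Approximation," *European Journal of Combinatorics* 14 (1993), 313-333.

[Filmus] Y. Filmus, "An Orthogonal Basis for Functions over a Slice of the Boolean Hypercube," *Electronic Journal of Combinatorics* 23 (2016), P1.23.

[FS] U. Feige and G. Schechtman, "On the Optimality of the Random Hyperplane Rounding Technique for MAX CUT," *Random Structures and Algorithms* 20 (2002), 403-440.

[Guenin] B. Guenin, "A Characterization of Weakly Bipartite Graphs," *Journal of Combinatorial Theory B* 83 (2001), 112-168.

[GW] M. X. Goemans and D. P. Williamson, "Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming," *Journal of the ACM* 42 (1995), 1115-1145.

[Karloff] H. Karloff, "How Good is the Goemans-Williamson MAX CUT Algorithm?," *Proc. 28th ACM Symposium on the Theory of Computing* (1996); also *SIAM Journal on Computing* 29 (1999), 336-350.

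[KKMO] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs?," *SIAM Journal on Computing* 37 (2007), 319-357.

[Laurent] M. Laurent, "The Real Positive Semidefinite Completion Problem for Series-Parallel Graphs," *Linear Algebra and its Applications* 252 (1997), 347-366.

[LV] M. Laurent and A. Varvitsiotis, "Computing the Grothendieck Constant of Some Graph Classes," arXiv:1106.2735, 2011.

[OpenAI] OpenAI, "A Direct Proof of Optimal Max-Cut Hardness," preprint, github.com/openai/math, September 2026.

[TG] R. Tate and S. Gupta, "Comparison of Hyperplane Rounding for Max-Cut and Quantum Approximate Optimization Algorithm over Certain Regular Graph Families," arXiv:2509.24108, 2025.

[VC] V. N. Vapnik and A. Ya. Chervonenkis, "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," *Theory of Probability and its Applications* 16 (1971), 264-280.
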